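\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{xcolor}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black,urlcolor=blue!50!black}

\numberwithin{equation}{section}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Aggregating Elo Ratings: A Short Proof of the Axiomatization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
A player rated in several formats can be given one overall Elo rating by taking a weighted average of the strengths $10^{R_i/400}$ and returning to the rating scale. Seven (2026) proved that, among regular rules with positive partial derivatives, this is the only one that satisfies same-scale normalization, recursive consistency, and marginal Elo-strength consistency. We give a short, self-contained proof of that theorem. One reference coordinate is appended to the profile, and the enlarged profile is grouped in two ways. The chain rule then yields a single identity, from which the formula follows for all dimensions and all positive weights at once. The proof keeps the assumption of continuous differentiability in the ratings, but it does not use continuity in the weights, which is therefore redundant.
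\end{abstract}

\section{Introduction}\label{sec:introduction}

Chess players hold separate ratings for classical, rapid, and blitz play, and a ranking across the three formats needs a rule for merging them. Given ratings $R=(R_1,\ldots,R_n)$ and positive weights $\lambda=(\lambda_1,\ldots,\lambda_n)$, \citet{Seven2026} proposes the combined rating
\[
C_\lambda(R)=400\log_{10}\left(\frac{\sum_{i=1}^n\lambda_i10^{R_i/400}}{\sum_{i=1}^n\lambda_i}\right).
\]
His main theorem singles out this rule by three requirements, under a regularity and monotonicity assumption. \emph{Same-scale normalization} asks that a player rated $r$ in every format be rated $r$ overall. \emph{Recursive consistency} allows formats to be merged in stages, with weights added along the way. \emph{Marginal Elo-strength consistency} asks that two formats of unit weight influence the result, at the margin, in the ratio of their Elo odds.

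The original proof, which is the only earlier one we know, builds the formula up through a sequence of special cases: two equal weights, $2^k$ equal weights, dyadic weights, and finally all weights. It also needs a separate lemma on rescaling the weights.

This paper replaces that sequence with one identity. Let $g(a,x)$ be the marginal influence of a coordinate with weight $a$ and rating $x$, measured relative to a reference coordinate with weight $1$ and rating $0$. Recursive consistency and the chain rule give
\[
g\Bigl(\sum_j\lambda_j,\,C_\lambda(R)\Bigr)\,\frac{\partial C_\lambda(R)}{\partial R_i}=g(\lambda_i,R_i).
\]
At uniform profiles, the identity says that $g$ is additive in the weight, which forces $g(a,x)=a\,10^{x/400}$. At general profiles, it is then the derivative of the desired formula. This proves Theorem~\ref{thm:main}, which is Seven's theorem with one hypothesis fewer: continuity in the weights is not assumed.

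The argument draws on classical ideas. \citet{Abel1826} solved an associativity equation by differentiating it and integrating a ratio of partial derivatives; the invariant differential of a formal group rests on the same computation \citep[Section~IV.4]{Silverman2009}. \citet{Leontief1947} studied separability through the fact that a ratio of partial derivatives inside a block does not depend on the variables outside it. The linearity of positive additive functions is a standard fact about Cauchy's equation \citep[Section~2.1]{Aczel1966}, and we include its short proof. Our contribution is to apply these ideas to pairs consisting of a weight and a rating, so that the same identity determines the dependence on both.

The theorem itself belongs to the theory of quasi-arithmetic means, which begins with \citet{Kolmogorov1930}, \citet{Nagumo1930}, and \citet{deFinetti1931}. \citet{KissShulman2026} and \citet{KissOkamura2026} have recently removed continuity from the main representation theorems of that theory. No representation theorem is used below.

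Section~\ref{sec:model} recalls the model and the axioms. Section~\ref{sec:characterization} contains the complete proof. Section~\ref{sec:comparisons} compares it with the original argument and with the classical theory of means.

\section{The setup}\label{sec:model}

We follow the notation of \citet{Seven2026}. The Elo strength of a rating $r$, and the expected score of a rating $x$ against a rating $y$, are
\[
q(r)=10^{r/400},
\qquad
E(x,y)=\frac{q(x)}{q(x)+q(y)};
\]
see \citet{BradleyTerry1952} and \citet{Elo1978}. Note that $q(0)=1$ and that $q'$ is a constant multiple of $q$.

A \emph{combined rating rule} is a family of functions $C_\lambda:\R^n\to\R$, one for each $n\ge1$ and each $\lambda\in(0,\infty)^n$. The symbol $\partial_i$ denotes differentiation in the $i$th rating, and $\one=(1,\ldots,1)$. For a nonempty $B\subseteq\{1,\ldots,n\}$, the subvectors $R_B$ and $\lambda_B$ list the coordinates in $B$ in increasing order of index. Total weights are written $\bar\lambda=\sum_{i=1}^n\lambda_i$ and $\bar\lambda_B=\sum_{i\in B}\lambda_i$.

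\subsection{Axioms}\label{sec:axioms}

The four assumptions are Seven's. We split the second into two parts because the proof needs only one of them.

\begin{assumption}[Same-scale normalization]\label{ass:normalization}
$C_\lambda(r\one)=r$ for all $\lambda$ and all $r\in\R$.
\end{assumption}

\begin{assumption}[Regularity and monotonicity]\label{ass:regularity}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0.25em,topsep=0.25em]
\item Every $C_\lambda$ is continuously differentiable, with $\partial_iC_\lambda>0$ on $\R^n$ for all $i$.
\item In every dimension, $C_\lambda(R)$ is jointly continuous in $(\lambda,R)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Recursive consistency]\label{ass:recursive}
For all $\lambda$ and $R$, and every ordered partition $(B_1,\ldots,B_m)$ of the coordinates into nonempty blocks,
\[
C_\lambda(R)=C_{(\bar\lambda_{B_1},\ldots,\bar\lambda_{B_m})}
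\bigl(C_{\lambda_{B_1}}(R_{B_1}),\ldots,C_{\lambda_{B_m}}(R_{B_m})\bigr).
\]
\end{assumption}

\begin{assumption}[Marginal Elo-strength consistency]\label{ass:marginal}
For all $x,y\in\R$,
\[
\frac{\partial_1C_{(1,1)}(x,y)}{\partial_2C_{(1,1)}(x,y)}
=\frac{E(x,y)}{1-E(x,y)}=\frac{q(x)}{q(y)}.
\]
\end{assumption}

\section{Characterization}\label{sec:characterization}

\begin{theorem}[Seven's characterization, without continuity in the weights]\label{thm:main}
Let a combined rating rule satisfy Assumptions~\ref{ass:normalization}, \ref{ass:regularity}\textup{(a)}, \ref{ass:recursive}, and~\ref{ass:marginal}. Then, for all $n\ge1$, $\lambda\in(0,\infty)^n$, and $R\in\R^n$,
\begin{equation}\label{eq:main}
\bar\lambda\,q\bigl(C_\lambda(R)\bigr)=\sum_{j=1}^n\lambda_jq(R_j),
\quad\text{that is,}\quad
C_\lambda(R)=400\log_{10}\left(\frac{\sum_j\lambda_j10^{R_j/400}}{\bar\lambda}\right).
\end{equation}
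In the other direction, the rule \eqref{eq:main} satisfies all of Assumptions~\ref{ass:normalization}--\ref{ass:marginal}. Two weight vectors give the same function $C_\lambda$ exactly when they are proportional, so weights that sum to one are unique.
\end{theorem}

\begin{proof}
For $n=1$, formula \eqref{eq:main} is normalization, so let $n\ge2$. For $a>0$ and $x\in\R$, define
\[
g(a,x)=\frac{\partial_1C_{(a,1)}(x,0)}{\partial_2C_{(a,1)}(x,0)}>0.
\]

\medskip
\noindent Step 1: two groupings.
Append to the profile a coordinate $n+1$ with weight $1$ and rating $z$. Fix $i\le n$ and put $B=\{1,\ldots,n\}\setminus\{i\}$. Aggregate the enlarged profile along the partitions $(\{1,\ldots,n\},\{n+1\})$ and $(\{i,n+1\},B)$. Since $C_{(1)}(z)=z$, recursive consistency gives
\[
C_{(\bar\lambda,1)}\bigl(C_\lambda(R),z\bigr)
=
C_{(\lambda_i+1,\bar\lambda_B)}\bigl(C_{(\lambda_i,1)}(R_i,z),\,C_{\lambda_B}(R_B)\bigr).
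\]
Differentiate at $z=0$, once in $R_i$ and once in $z$, and divide the first equation by the second. On the right, $R_i$ and $z$ enter only through the first argument of the outer function, whose positive partial derivative cancels. What remains is
\begin{equation}\label{eq:key}
g\bigl(\bar\lambda,C_\lambda(R)\bigr)\,\partial_iC_\lambda(R)=g(\lambda_i,R_i).
\end{equation}

\medskip
\noindent Step 2: uniform profiles.
Take $\lambda=(a,b)$ and $R=(x,x)$. Normalization gives $C_\lambda(x,x)=x$, and differentiating this in $x$ gives $\partial_1C_\lambda(x,x)+\partial_2C_\lambda(x,x)=1$. Summing \eqref{eq:key} over $i=1,2$ therefore yields
\[
g(a+b,x)=g(a,x)+g(b,x).
\]
By additivity, $g(a,x)=a\,g(1,x)$ for rational $a>0$. Being additive and positive, $g(\cdot,x)$ is increasing, so the same equality holds for all $a>0$. Assumption~\ref{ass:marginal} gives $g(1,x)=q(x)$. Hence $g(a,x)=a\,q(x)$.

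\medskip
\noindent Step 3: general profiles.
Identity \eqref{eq:key} now reads
\[
\bar\lambda\,q\bigl(C_\lambda(R)\bigr)\,\partial_iC_\lambda(R)=\lambda_iq(R_i).
\]
Since $q'$ is a constant multiple of $q$, this says that all partial derivatives of
\[
R\longmapsto\bar\lambda\,q\bigl(C_\lambda(R)\bigr)-\sum_j\lambda_jq(R_j)
\]
vanish on $\R^n$. The function is thus constant, and by normalization it is zero at $R=0$. This proves \eqref{eq:main}.

\medskip
\noindent Step 4: the converse and the weights.
As in \citet{Seven2026}, the converse is a direct check. The rule \eqref{eq:main} is normalized and is smooth in $(\lambda,R)$, with
\[
\partial_iC_\lambda(R)=\frac{\lambda_iq(R_i)}{\sum_j\lambda_jq(R_j)}>0.
\]
This gives Assumptions~\ref{ass:normalization}, \ref{ass:regularity}, and~\ref{ass:marginal}. Replacing a block $B$ by one coordinate with weight $\bar\lambda_B$ and rating $C_{\lambda_B}(R_B)$ changes neither $\sum_j\lambda_j$ nor $\sum_j\lambda_jq(R_j)$, which gives Assumption~\ref{ass:recursive}. Finally, $C_\lambda$ depends only on $\lambda/\bar\lambda$, and it determines this vector because $\partial_iC_\lambda(0)=\lambda_i/\bar\lambda$.
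\end{proof}

\begin{remark}[What the proof uses]
Steps 1--3 apply recursive consistency only to partitions with two blocks, and the marginal axiom only at $y=0$. Assumption~\ref{ass:regularity}(b) appears only as a conclusion.
\end{remark}

\section{Comparisons}\label{sec:comparisons}

\subsection{The original proof}

\citet{Seven2026} derives the formula in five stages. A lemma proves $C_{\alpha\lambda}=C_\lambda$ by grouping a replicated profile in two ways and then passing from integer to rational to real $\alpha$. An analysis of level curves determines $C_{(1,1)}$. An induction extends the formula to $2^k$ equal weights. A second replication extends it to dyadic weights. A limit in the weight vector completes the argument. The first and last stages both rely on continuity in the weights.

None of these intermediate results is needed above. The proof adds one coordinate, whatever the weights may be, and it treats all $n\ge2$ together. Its only passage from rational to real numbers concerns the increasing one-variable function $g(\cdot,x)$ in Step~2. Invariance under rescaling and relabeling can be read off from \eqref{eq:main} afterwards.

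\subsection{Quasi-arithmetic means}

Another possible route is to obtain an unknown averaging scale from a theorem of Kolmogorov--Nagumo--de Finetti type, and then to identify that scale by the marginal axiom. Such a route moves the work into the cited theorem. Under differentiability, the argument of Section~\ref{sec:characterization} produces the scale directly.

\begin{proposition}[The averaging scale without the marginal axiom]\label{prop:generator}
Let a combined rating rule satisfy Assumptions~\ref{ass:normalization}, \ref{ass:regularity}\textup{(a)}, and~\ref{ass:recursive}, and put
\[
\varphi(x)=\int_0^x\frac{\partial_1C_{(1,1)}(t,0)}{\partial_2C_{(1,1)}(t,0)}\,dt.
\]
Then $\varphi$ is strictly increasing, and for all $\lambda$ and $R$,
\[
C_\lambda(R)=\varphi^{-1}\left(\frac{\sum_j\lambda_j\varphi(R_j)}{\bar\lambda}\right).
\]
\end{proposition}

\begin{proof}
The integrand is continuous and positive, so $\varphi'=g(1,\cdot)>0$. The case $n=1$ is normalization. For $n\ge2$, Steps 1 and 2 give \eqref{eq:key} and $g(a,x)=a\,\varphi'(x)$ without using Assumption~\ref{ass:marginal}. Hence $\bar\lambda\,\varphi(C_\lambda(R))-\sum_j\lambda_j\varphi(R_j)$ has zero gradient. It vanishes at $R=0$, and so everywhere.
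\end{proof}

The form of this representation is classical. Because it assumes differentiability in the ratings, Proposition~\ref{prop:generator} does not answer the question of \citet[Question~6.1]{KissOkamura2026} about weighted families with no continuity at all. In the Elo problem, differentiability is already among the axioms.

\end{document}
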